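\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\enspace}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diam}{diam}

\title{Dimension $T^{3/2}\log T$ suffices for the $\Omega(T^{3/4})$ lower bound\\
in projection-free online linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

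\begin{document}
\maketitle

\begin{abstract}
We study online learning with oblivious linear losses when the decision set is
accessible only through $m$ calls per round to a linear minimization oracle.
Weibel, Gaillard, Koolen and Taylor (2026) showed that every randomized learner
has regret $\Omega(T^{3/4}m^{-1/4})$ once the dimension is of order
$(mT)^{7/2}$.

We prove that dimension $O(m^{1/2}T^{3/2}\log T)$ is enough. For $m=o(T)$, the
leading constant can be taken arbitrarily close to $1$. In an arbitrary
dimension $n$ we obtain the lower bound
$\Omega\big(\sqrt T+\min\{T^{3/4}m^{-1/4},\sqrt{n/(m\log T)}\}\big)$, even for
learners that distribute their $mT$ calls freely over the rounds.
\end{abstract}

\section{Introduction}

In online linear optimization, a learner picks points $x_1,\dots,x_T$ in a
convex compact set $K\subset\R^n$ (a \emph{body}) of diameter at most $D$. After
each choice it sees a loss vector $g_t$ of norm at most $L$. Its performance is
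measured by the regret
\[
\Reg_T=\sum_{t=1}^T\ip{g_t}{x_t}-\min_{u\in K}\sum_{t=1}^T\ip{g_t}{u}.
\]
With projections onto $K$, the optimal regret is of order $LD\sqrt T$. A
\emph{projection-free} learner has only a linear minimization oracle (LMO) for
$K$. With one call per round, Online Frank--Wolfe guarantees $O(LD\,T^{3/4})$
\citep{HK12,WGKT25}. \citet{WGKT26} extended this guarantee to
$O(LD\,T^{3/4}m^{-1/4})$ for $m\le T$ calls per round. Their main theorem shows
that no learner does better when $n\gtrsim(mT)^{7/2}$.

Some condition on the dimension is needed. Follow-the-Perturbed-Leader (FTPL)
makes one call per round and has expected regret $O(LD\,n^{1/4}\sqrt T)$
\citep{KV05,ALST14}, which beats $T^{3/4}$ when $n=o(T)$. These results leave
open whether randomization helps anywhere between $n=T$ and $n=T^{7/2}$. We show
that it stops improving the rate by $n\approx T^{3/2}\log T$ at the latest.

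\subsection{Related work}

Table~\ref{tab} lists the closest lower bounds. For deterministic learners,
\citet{Sin26} needs only dimension $2mT$. He rotates the instance against the
learner's queries, which is not possible when the queries are random.
\citet{Agg26} treats randomized learners and total call budgets in dimension
$O(\sqrt{mT}\log(mT))$, using losses that contain a Euclidean norm. That
nonlinearity is essential: for $m=1$ and linear losses, FTPL has regret
$\tilde O(T^{5/8})$ in this dimension. For linear losses and randomized learners,
the benchmark is the main theorem of \citet{WGKT26}.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
 & Losses & Learners & Constant & Dimension\\
\midrule
\citet{Agg26} & nonlinear convex & all & $1/40$ & $O(\sqrt{mT}\log(mT))$\\
\citet{Sin26} & linear & deterministic & $2^{-1/4}$ & $2mT$\\
\citet{WGKT26} & linear & all & $0.2$ & $O((mT)^{7/2})$\\
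Theorem~\ref{thm:main} & linear & all & $1-\eps$ & $O_\eps(m^{1/2}T^{3/2}\log T)$\\
\bottomrule
\end{tabular}
\caption{Lower bounds of the form (constant)$\,\times\,LD\,T^{3/4}m^{-1/4}$,
for $m=o(T)$.}
\label{tab}
\end{table}

Our construction starts from that of \citet{WGKT26}. From it we take the walk
with a square-root profile, the shrinkage that favors early links of the chain,
the use of a decoy, and the comparison with a ``clean'' oracle. Hiding a chain by
a random rotation follows \citet{WS16} and \citet{CDHS20}. The fact that an LMO
uncovers a simplex one vertex at a time underlies the offline bounds of
\citet{Jag13} and \citet{Lan13}. Our enlarged decoy plays the role that the wall
function of \citet{BJLLS19} plays in parallel optimization. The main new
ingredient is a zero-mean noise in the losses, paired with a cross-polytope in
the body. The noise does not affect the expected loss of a play, but it spoils
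the loss vectors as query directions.

\subsection{Setting}

By scaling we take $L=D=1$. We write $B_r$ for the closed ball of radius $r$
centered at $0$, and $h_C(q)=\max_{x\in C}\ip qx$. Replacing each query by its
opposite, we let the oracle \emph{maximize}.

\paragraph{Instances and learners.} An \emph{instance} is fixed before the game
and has three parts: a body $K$ with $B_r\subset K$ and $\diam K\le1$; a
measurable oracle that maps each $q\in\R^n$ to a maximizer of $\ip q\cdot$ over
$K$; and loss vectors with $\norm{g_t}\le1$. The learner knows $n$, $T$ and
$r>0$. In round $t$ it makes its oracle calls one after the other, plays $x_t$,
and then sees $g_t$. Queries and plays are arbitrary measurable functions of the
past and of a random seed that is independent of the instance. We require
$x_t\in K$ almost surely on every instance. This includes the learners with
certified plays of \citet{WGKT26}.

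\paragraph{Hull learners.} A \emph{hull learner} is one whose play $x_t$ lies
almost surely in the convex hull of $B_r$ and the answers received so far.

\begin{lemma}\label{lem:hull}
Every learner is a hull learner.
\end{lemma}

This was shown for deterministic learners by \citet{Sin26}, and for randomized
learners on polytopes by \citet{Agg26}. Appendix~\ref{app:hull} adapts their
argument to general bodies.

\subsection{Contributions}

\paragraph{Lower bound for all learners (Section~\ref{sec:main}).} Our main
result, Theorem~\ref{thm:main}, lowers the dimension required by \citet{WGKT26}
from $(mT)^{7/2}$ to $m^{1/2}T^{3/2}\log T$. It holds in expectation and with
high probability. The constant $1-\eps$ agrees with the value that their
computations suggest for span methods.

\paragraph{Lower bound in every dimension (Section~\ref{sec:dim}).}
Theorem~\ref{thm:dim} has no condition on $n$, and it limits only the total number
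of calls. For $m=1$ it gives regret $\Omega(\sqrt{n/\log T})$ for all
$n\le T^{3/2}\log T$. In particular, $O(\sqrt T)$ regret is impossible as soon as
$n/(T\log T)\to\infty$.

\section{Lower bound for all learners}\label{sec:main}

\begin{theorem}[Lower bound in dimension $m^{1/2}T^{3/2}\log T$]\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$\eps\in(0,1)$, $m\ge1$, $T\ge C\eps^{-8}m$ and
\[
n\ \ge\ C\eps^{-9}\,m^{1/2}\,T^{3/2}\log T .
\]
Then there are $r>0$ and a distribution over instances in $\R^n$ under which
every learner making at most $m$ calls per round has
\[
\E[\Reg_T]\ \ge\ (1-\eps)\,T^{3/4}m^{-1/4}.
\]
Moreover, $\Reg_T\ge(1-\eps)T^{3/4}m^{-1/4}$ with probability at least
$1-\frac1{mT}-e^{-\sqrt{T/m}}$.
\end{theorem}

Averaging over the distribution gives, for each learner, a fixed instance with
the same bound on the expected regret. The range $T<C\eps^{-8}m$, where the rate
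is $\sqrt T$, is covered by Theorem~\ref{thm:dim}.

We prove a more flexible statement, which Section~\ref{sec:dim} also uses. It
allows a \emph{preliminary round} $0$, in which the learner makes calls but
neither plays nor sees a loss.

\begin{proposition}\label{prop:main}
There is an absolute constant $C$ with the following property. Let
$\eps\in(0,1)$, $m\ge1$, $T\ge C\eps^{-8}m$, $Q\ge mT$ and
$n\ge C\eps^{-9}m^{1/2}T^{3/2}\log Q$. There are a radius $r>0$, not depending on
$n$, and a distribution over instances in $\R^n$ such that the following holds.
Take a hull learner that makes at most $Q$ calls in rounds $0,\dots,T$, and let
$Q'$ be its number of calls in rounds $1,\dots,T$. Put $\omega=0$ if the learner
is limited to $m$ calls in each of the rounds $1,\dots,T$, and $\omega=Q'/(mT)$
otherwise. Then
\[
\Reg_T\ \ge\ (1-\eps-\omega)\,T^{3/4}m^{-1/4}
\]
with probability at least $1-1/Q-e^{-\sqrt{T/m}}$. The same inequality holds
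between the expectations of the two sides.
\end{proposition}

Theorem~\ref{thm:main} is the case $Q=mT\le T^2$, combined with
Lemma~\ref{lem:hull}. We now describe the instance and the main ideas. The full
proof is in Appendix~\ref{app:main}.

\subsection{Design of the hard instance}\label{sec:instance}

The body is a chain of $P$ \emph{links} together with a decoy. Time is cut into
$P$ \emph{phases} of $b$ rounds, and link $j$ has to absorb all the calls of phase
$j$. Put $\theta=\eps/16$. The instance below has diameter and loss norms at most
$1+O(\theta)$, and it is rescaled at the end of the proof.

\paragraph{Parameters.} By a theorem of \citet{Kas77}, there is an absolute
constant $\kappa\in(0,1]$ such that, for every even $k'$, some subspace of
$\R^{k'}$ of dimension $k'/2$ satisfies
\begin{equation}\label{eq:kashin}
\norm{z}_1\ \ge\ \kappa\sqrt{k'}\,\norm z\qquad\text{for all $z$ in the subspace.}
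\end{equation}
Fix an even integer $A\ge4/\kappa^2$ and set
\begin{gather*}
b=\Big\lfloor\frac{\kappa\theta^2}{3\sqrt A}\Big(\frac Tm\Big)^{1/4}\Big\rfloor,
\qquad P=2\Big\lfloor\frac T{2b}\Big\rfloor,\qquad
\nu=mb,\qquad k=\nu+\lfloor\theta\nu\rfloor,\qquad k'=A\nu,\\
c=(Pk)^{-1/4},\qquad r=\frac{\theta}{2\sqrt P},\qquad
n_0=\Big\lceil\frac{40\log Q}{\theta^3c^2}\Big\rceil .
\end{gather*}
Here $\nu$ is the number of calls in a phase, and $c\approx(mT)^{-1/4}$ will be
the cost of a round. The \emph{profile} is given, for $1\le j\le P$, by
\[
\varphi_j=\sqrt{\frac{\min(j,P+1-j)}{2P}},\qquad f_j=\theta+\varphi_j,\qquad
a_j=\frac1{2\sqrt{Pf_j}},\qquad \beta_j=\sqrt{\frac{f_j}k},\qquad
\alpha_j=\frac{a_j}{\beta_j}.
\]
We also set $a_0=\beta_0=\theta$ and $\alpha_0=1$.

\paragraph{The links.} Fix orthonormal vectors
$e_1,\dots,e_k,e'_1,\dots,e'_{k'}$ in $\R^{n_0}$, and let
$\bar e=k^{-1/2}\sum_ie_i$. The polytope
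\[
S_j=-\sqrt{f_j}\,\conv\{e_i:i\le k\}+\theta\conv\{\pm e'_p:p\le k'\}
\]
is the sum of a simplex and a cross-polytope. Its $2kk'$ vertices are the points
$-\sqrt{f_j}\,e_i\pm\theta e'_p$.

Draw a uniformly random linear isometry from $(\R^{n_0})^{P+1}$ into $\R^n$, and
call its blocks $U_0,\dots,U_P$. Let $E_j$ be the range of $U_j$, let $\Pi_j$ be
the orthogonal projection onto $E_j$, and let $u_j=U_j\bar e$. The walk and the
links are
\[
M_j=\sum_{l=0}^ja_lu_l,\qquad
C_j=M_j+U_jS_j+(B_{\theta c}\cap E_j)\quad(1\le j\le P),\qquad C_{P+1}=\{M_P\}.
\]

\paragraph{The body and its oracle.} With the shrinkage factors
$\rho_j=1-\theta(j-1)/P$, define
\[
Z=\{x\in B_\theta:\ \norm{\Pi_lx}\le r\text{ for }0\le l\le P\},\qquad
K=\conv\big(Z\cup\rho_1C_1\cup\dots\cup\rho_{P+1}C_{P+1}\big).
\]
The set $Z$ is the \emph{decoy}, and it contains $B_r$. Given a query $q$, each
set in the list $Z,\rho_1C_1,\dots,\rho_{P+1}C_{P+1}$ proposes a \emph{candidate}
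that maximizes $\ip q\cdot$ over that set. The decoy proposes its maximizer of
least norm. For $j\le P$, the set $\rho_jC_j$ proposes
\begin{equation}\label{eq:cand}
\rho_j\Big(M_j+U_jv+\theta c\,\frac{\Pi_jq}{\norm{\Pi_jq}}\Big),
\end{equation}
where $0/0=0$ and $v$ is the first vertex of $S_j$, in a fixed order, that
maximizes $\ip q{U_jv}$. The oracle returns the best candidate, with ties going to
the earliest in the list.

\paragraph{The losses.} Let $\pi_{l,j}=\prod_{i=l+1}^j(1-\alpha_i)$ and
\[
G_j=c\sum_{l=0}^j\frac{\pi_{l,j}}{\beta_l}\,u_l\qquad(1\le j\le P).
\]
Choose orthonormal vectors $\xi_1,\dots,\xi_b$ in a subspace of
$\spn(e'_1,\dots,e'_{k'})$ that satisfies \eqref{eq:kashin}, and extend the
sequence by $\xi_{t+b}=\xi_t$. Draw independent uniform signs $s_t$, independent
of the isometry. Phase $j$ consists of the rounds $(j-1)b<t\le jb$, and its
losses are
\[
g_t=-G_j-\theta s_tU_j\xi_t .
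\]
For $t>Pb$ we set $g_t=0$. The comparator is $x^*=(1-\theta)M_P\in K$.

\subsection{Proof outline}

\paragraph{Step 1. A learner confined to the first $j$ links loses about $c$ in
each round of phase $j$.} The vector $G_j$ has inner product at most $2\theta c$
with the decoy and with the first $j$ links, and $(1-\theta)c$ with $x^*$
(Lemma~\ref{lem:rewards}). The body does not depend on the signs $s_t$, so the
noise contributes a martingale with mean zero.

\paragraph{Step 2. The decoy protects the later links.} Let $q^\perp$ be the part
of a query orthogonal to $E_0,\dots,E_j$. Before shrinkage, the value of a later
link is at most $\ip q{M_j}$ plus a term of order
$\norm{q^\perp}\sqrt{(\log Q)/n}$. The decoy is thin only along the subspaces
$E_l$, so it offers the value $\theta\norm{q^\perp}$. A later link can therefore
compete only if $\ip q{M_j}$ is at least of the order of $\norm{q^\perp}$. In that
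case the shrinkage $\theta/P$ makes it lose to link $j$, provided that
$n\gtrsim P^2\log Q$ and
\begin{equation}\label{eq:block}
h_{C_j}(q)\ \ge\ \ip q{M_j}.
\end{equation}
We say that link $j$ \emph{blocks} $q$ when \eqref{eq:block} holds. A small
dimension thus calls for few links, each of which blocks for a long time.

\paragraph{Step 3. The noise makes a link block for a whole phase.} Without noise,
the first loss of phase $j$ would disclose $G_j$, which link $j$ does not block.
With noise, even the average of all $b$ losses of the phase carries an error of
norm $\theta/\sqrt b$. By \eqref{eq:kashin} this error is spread over most
directions of the cross-polytope, and $\nu$ calls uncover only a small fraction of
them. The remaining vertices give the link a value of order $1/\sqrt{bk'}$, which
exceeds $c$ as long as $b\lesssim(T/m)^{1/4}$. Lemmas~\ref{lem:point}
and~\ref{lem:block} prove \eqref{eq:block} for arbitrary adaptive queries.

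\paragraph{Conclusion.} The chain needs only $P\approx T/b\approx m^{1/4}T^{3/4}$
links, and the condition $n\gtrsim P^2\log Q$ is the dimension bound of
Proposition~\ref{prop:main}.

\section{Lower bound in every dimension}\label{sec:dim}

\begin{theorem}[Any dimension, total budget]\label{thm:dim}
There is an absolute constant $c_0>0$ with the following property. For all
$n,m\ge1$ and $T\ge2$, there are $r>0$ and a distribution over instances in
$\R^n$ under which every learner making at most $mT$ calls in total has
\[
\E[\Reg_T]\ \ge\ c_0\Big(\sqrt T+\min\Big\{T^{3/4}m^{-1/4},\
\sqrt{\frac{n}{m\log T}}\Big\}\Big).
\]
\end{theorem}

The theorem applies to methods that concentrate their calls in a few rounds, such
as that of \citet{GK22}. It also shows that $O(\sqrt T)$ regret on linear losses
requires $m=\Omega(\min\{T,n/(T\log T)\})$.

The proof, in Appendix~\ref{app:dim}, plays several short games in succession on
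the factors of a product body. A call made during one game also probes the factors
of the later games. This is why Proposition~\ref{prop:main} has a preliminary
round.

\section{Conclusion}

For oblivious linear losses and $m\le T$, the minimax regret of projection-free
learning is $\Theta(LD\,T^{3/4}m^{-1/4})$ from dimension $m^{1/2}T^{3/2}\log T$
on. For $m=1$, the smallest dimension that forces regret $\Omega(T^{3/4})$ on all
learners therefore lies between $\Omega(T)$ and $O(T^{3/2}\log T)$. We have not
proved that the exponent $3/2$ is optimal. A one-call learner with regret
$\tilde O(\sqrt T+\sqrt n)$ would show that it is, and would match
Theorem~\ref{thm:dim} up to logarithmic factors.

\appendix

\section{Proof of Lemma~\ref{lem:hull}}\label{app:hull}

Fix an instance. Let $\mathcal H$ be the countable family of closed halfspaces
that have rational coefficients and contain $B_r$. For $H\in\mathcal H$, consider
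the instance with body $K\cap H$ and the same losses. Its oracle returns the
original answer when that answer lies in $H$, and the maximizer of least norm
otherwise. Almost every seed gives feasible plays on all these instances at once.
Fix such a seed.

Suppose that, on the original instance, $x_t$ lies outside the convex hull of
$B_r$ and the earlier answers. This hull is compact, so some $H\in\mathcal H$
contains it and excludes $x_t$. The run on $K\cap H$ receives the same answers up
to round $t$, and hence also plays $x_t$. This contradicts feasibility.\qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

We work with the instance of Section~\ref{sec:instance}, where $\theta\le1/16$.
Besides \eqref{eq:kashin} and Azuma's inequality, we use two standard estimates.
Let $e$ be a fixed unit vector of $\R^d$. If $w$ is uniform on the unit sphere,
then \citep[Lemma~2.2]{Bal97}
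\begin{equation}\label{eq:cap}
\Prob[\ip ew\ge s]\le e^{-ds^2/2}\qquad(s\ge0).
\end{equation}
If $\Pi$ projects onto a uniformly random subspace of dimension $n_0<d$, then
\citep[Lemma~2.2]{DG03}
\begin{equation}\label{eq:proj}
\Prob\big[\norm{\Pi e}^2\ge8n_0/d\big]\le e^{n_0(1-8+\log8)/2}\le e^{-n_0}.
\end{equation}

\subsection{Bounds on the parameters}

Put $\tau=\theta^2/P$ and $\zeta=4\sqrt{n_0/n}$.

\begin{lemma}\label{lem:par}
If the constant $C$ of Proposition~\ref{prop:main} is large enough, then:
\begin{enumerate}
\item[(a)] $b\ge2$, $Pb\ge(1-\theta)T$ and $(1-\theta)mT\le Pk\le(1+\theta)mT$;
\item[(b)] $2c\sqrt{bk'}\le\kappa\theta^2$;
\item[(c)] $a_j\beta_j=c^2/2$ and $\alpha_j\le\theta$ for $1\le j\le P$, and
$a_j\ge1/(2\sqrt P)$ for $0\le j\le P$;
\item[(d)] $2(k+k')\le n_0$, $2kk'\le Q$ and $P+1\le Q$;
\item[(e)] $2(P+1)n_0\le n$, $\theta\zeta\le r$, $\theta c\zeta\le\tau/2$ and
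$n\tau^2/64\ge40\log Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The assumption on $T/m$ gives $b\ge2$. The other claims follow from
$T-2b\le Pb\le T$, $2b\le\theta T$ and $mb\le k\le(1+\theta)mb$.

(b) By (a), $c^2bk'=Amb^2c^2\le\kappa^2\theta^4/(9\sqrt{1-\theta})
\le\kappa^2\theta^4/4$.

(c) The identity is immediate. Since $k\le k'$, part (b) gives
\begin{equation}\label{eq:kP}
\sqrt{k/P}=kc^2\le k'c^2\le\theta^4/4 .
\end{equation}
As $\theta\le f_j\le1$, we get $\alpha_j=\sqrt{k/P}/(2f_j)\le\theta$ and
$a_j\ge1/(2\sqrt P)$ for $j\ge1$. Also $1/\sqrt P\le\theta=a_0$.

(d) By \eqref{eq:kP}, $2(k+k')\le4k'\le c^{-2}\le n_0$ and
$2kk'\le\theta^8c^{-4}/8\le mT$. Finally $P+1\le T$, because $b\ge2$.

(e) We have $P\le T/b=O(\theta^{-2}m^{1/4}T^{3/4})$ and
$c^2n_0=O(\theta^{-3}\log Q)$. So the assumption on $n$ implies
\[
n\ \ge\ 64\,P^2c^2n_0/\theta^2 .
\]
This is the inequality $\theta c\zeta\le\tau/2$, and it gives
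$n\tau^2/64\ge\theta^2c^2n_0\ge40\log Q$. Since $Pc^2=1/(kc^2)\ge1$, it also gives
$n\ge64Pn_0$, from which the first two claims follow.
\end{proof}

In particular, the orthonormal vectors and the isometry used in
Section~\ref{sec:instance} exist.

\subsection{Three deterministic lemmas}

\begin{lemma}[Sizes]\label{lem:sizes}
Every point of $K$ and of every $C_j$ has norm at most $2$. Moreover,
$\diam K\le1+7\theta$, and $\norm{G_j}$ and $\norm{g_t}$ are at most $1+\theta$.
\end{lemma}

\begin{proof}
\textit{Step 1: the steps of the walk.} Put $\varphi_0=\varphi_{P+1}=0$. For
$1\le l\le P/2$ we have $\varphi_l^2-\varphi_{l-1}^2=1/(2P)$, so
$a_l^2\le1/(4P\varphi_l)\le\varphi_l-\varphi_{l-1}$. The profile is symmetric and
$\varphi_{P/2}=\frac12$. Summing separately over $l\le P/2$ and $l>P/2$ gives
\[
\sum_{j<l<j'}a_l^2\ \le\ (\tfrac12-\varphi_j)+(\tfrac12-\varphi_{j'})
\qquad(0\le j<j'\le P+1).
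\]

\step{Step 2: the diameter.} Let $K_0$ be the convex hull of $M_0$, $M_P$ and the
points $w_{j,i}=M_j-\sqrt{f_j}\,U_je_i$. By Lemma~\ref{lem:par}(c),
$\norm{a_j\bar e-\sqrt{f_j}\,e_i}^2=f_j-2a_j\beta_j+a_j^2\le f_j$. Hence, for
$j<j'$,
\[
\norm{w_{j,i}-w_{j',i'}}^2\ \le\ f_j+\sum_{j<l<j'}a_l^2+f_{j'}\ \le\ 1+2\theta .
\]
The same computation covers $M_0$ and $M_P$, viewed as points of index $0$ and
$P+1$ with $f_0=f_{P+1}=0$. For $j=j'$ the squared distance is at most
$2f_j\le1+2\theta$. So $\diam K_0\le1+\theta$, and since $\norm{M_0}=\theta$, the
points of $K_0$ have norm at most $1+2\theta$.

A point of $C_j$ is within $\theta+\theta c\le\frac32\theta$ of $K_0$, so its norm
is at most $\frac32$. The shrinkage moves it by at most $\frac32\theta$. A point of
$Z$ is within $2\theta$ of $M_0$. Thus $K\subset K_0+B_{3\theta}$, which gives the
claims on $K$.

\step{Step 3: the losses.} For $1\le l\le j$ we have $c^2/\beta_l^2=2\alpha_l$ and
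$\pi_{l,j}^2-\pi_{l-1,j}^2=\alpha_l(2-\alpha_l)\pi_{l,j}^2$. With
$c\le\theta^2/2$, this gives
\[
\norm{G_j}^2\ \le\ \frac{c^2}{\theta^2}+\sum_{l=1}^j2\alpha_l\pi_{l,j}^2\ \le\
\frac{\theta^2}4+\frac2{2-\theta}.
\]
The noise is orthogonal to $G_j$, so
$\norm{g_t}^2=\norm{G_j}^2+\theta^2\le1+\theta$ in phase $j$.
\end{proof}

\begin{lemma}[Values of $G_j$]\label{lem:rewards}
Let $1\le j\le P$. Then $\ip{G_j}x\le2\theta c$ for $x$ in
$Z\cup\rho_1C_1\cup\dots\cup\rho_jC_j$, and $\ip{G_j}x\le c$ for all $x\in K$.
Moreover, $\ip{G_j}{x^*}=(1-\theta)c$.
\end{lemma}

\begin{proof}
Since $\alpha_0=1$ and $\alpha_i\pi_{i,j}=\pi_{i,j}-\pi_{i-1,j}$ for $i\ge1$, we
have $\sum_{i\le l}\alpha_i\pi_{i,j}=\pi_{l,j}$ for $l\le j$. Thus
$\ip{G_j}{M_l}=c\,\pi_{l,j}$ for $l\le j$.

If $1\le l\le j$ and $v\in S_l$, then $\ip{\bar e}v=-\beta_l$, so
$\ip{G_j}{M_l+U_lv}=0$. The small ball in $C_l$ adds at most
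$\theta c\norm{G_j}\le2\theta c$. If $l>j$, every point of $C_l$ has inner product
$\ip{G_j}{M_j}=c$ with $G_j$. Finally, for $x\in Z$, Lemma~\ref{lem:par}(c) gives
\[
\ip{G_j}x\ \le\ rc\sum_{l\le j}\frac{\alpha_l\pi_{l,j}}{a_l}\ \le\ 2\sqrt P\,rc
=\theta c.\qedhere
\]
\end{proof}

The next lemma is the core of the construction. Fix $1\le j\le P$ and the signs.
For a sequence $\sigma$ of vertices of $S_j$, let
\[
V_\sigma=\spn\Big(\{a_j\bar e+v:\ v\text{ in }\sigma\}\cup
\Big\{\frac c{\beta_j}\bar e+\theta s_t\xi_t:\ t\text{ in phase }j\Big\}\Big)
\subset\R^{n_0}.
\]
The images of these vectors under $U_j$ are the $E_j$-components of the points
$M_j+U_jv$ and of the vectors $-g_t$ of phase $j$.

\begin{lemma}[A short point orthogonal to the observations]\label{lem:point}
If $\sigma$ has length less than $\nu$, there is $y_\sigma\in S_j$ with
$y_\sigma\perp V_\sigma$ and $\norm{y_\sigma}^2\le2/(\theta\nu)$.
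\end{lemma}

\begin{proof}
Let $I$ and $I'$ be the sets of indices $i$ and $p$ that occur in the vertices
$-\sqrt{f_j}\,e_i\pm\theta e'_p$ of $\sigma$. Both have fewer than $\nu$ elements.

\step{Step 1: the simplex part.} Define a probability vector by
\[
\lambda_i=\frac{\alpha_j}k\quad(i\in I),\qquad
\lambda_i=\frac{\alpha_j}k+\frac{1-\alpha_j}{k-|I|}\quad(i\notin I).
\]
Since $k-|I|\ge\lfloor\theta\nu\rfloor+1\ge\theta\nu$, we have
$\sum_i\lambda_i^2\le\max_i\lambda_i\le1/(\theta\nu)$.

\step{Step 2: the cross-polytope part.} Identify $\spn(e'_1,\dots,e'_{k'})$ with
$\R^{k'}$, and let $W=\spn(\xi_1,\dots,\xi_b)$. As $|I'|\le\nu\le\kappa^2k'/4$,
inequality \eqref{eq:kashin} and Cauchy--Schwarz give
\[
\sum_{p\notin I'}|z_p|\ \ge\ \big(\kappa\sqrt{k'}-\sqrt{|I'|}\big)\norm z\ \ge\
\frac\kappa2\sqrt{k'}\,\norm z\qquad(z\in W).
\]
Let $\psi$ be the linear form on $W$ with $\psi(\xi_t)=s_tc/\theta^2$ for $t$ in
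phase $j$. Its Euclidean norm is $c\sqrt b/\theta^2$. By Lemma~\ref{lem:par}(b),
\[
|\psi(z)|\ \le\ \frac{2c\sqrt b}{\kappa\theta^2\sqrt{k'}}\sum_{p\notin I'}|z_p|\
\le\ \frac1{k'}\sum_{p\notin I'}|z_p|\qquad(z\in W).
\]
The Hahn--Banach theorem extends $\psi$ to $\R^{k'}$ under the same seminorm bound.
We obtain a vector $\mu$ with $\mu_p=0$ for $p\in I'$, $|\mu_p|\le1/k'$ for all
$p$, and $\ip\mu{\xi_t}=s_tc/\theta^2$ for $t$ in phase $j$.

\step{Step 3: conclusion.} Let
$y_\sigma=-\sqrt{f_j}\sum_i\lambda_ie_i+\theta\mu$. It lies in $S_j$ because
$\norm\mu_1\le1$, and
$\norm{y_\sigma}^2\le1/(\theta\nu)+\theta^2/k'\le2/(\theta\nu)$. We have
$\ip{y_\sigma}{\bar e}=-\beta_j$. For $v$ in $\sigma$ and $t$ in phase $j$, it
follows that
\[
\ip{y_\sigma}{a_j\bar e+v}=-a_j\beta_j+\frac{f_j\alpha_j}k=0,\qquad
\Big\langle y_\sigma,\frac c{\beta_j}\bar e+\theta s_t\xi_t\Big\rangle
=-c+\theta^2s_t\ip\mu{\xi_t}=0.\qedhere
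\]
\end{proof}

\subsection{The clean process}

Let $F_0=\{0\}$, and let $F_j=E_0+\dots+E_j$ for $1\le j\le P$. Let $Z_j\supset Z$
be the set of points $x\in B_\theta$ with $\norm{\Pi_lx}\le r$ for every $l$ such
that $E_l\subset F_j$.

\begin{definition}[Clean process]
The process keeps a \emph{level}. The level is $0$ in the preliminary round and
becomes $1$ when round $1$ starts. It moves from $j\in\{1,\dots,P\}$ to $j+1$ at
the first of the following two moments:
\begin{itemize}
\item the last loss of phase $j$ has been shown;
\item a query arrives when $\nu$ queries have already been answered at level $j$.
This query is then answered at level $j+1$, and we say that level $j$ is
\emph{overrun}.
\end{itemize}
At a level $j\le P$, the \emph{clean oracle} applies the rule of
Section~\ref{sec:instance} to the list $Z_j,\rho_1C_1,\dots,\rho_jC_j$. At level
$P+1$ it is the true oracle. The \emph{clean process} is the run of the learner
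against the clean oracle and the true losses.
\end{definition}

If the clean answers are consistent with no instance, we let the learner continue
in any fixed way that respects its limits on calls. During phase $l$ the level is
at least $l$. Hence the clean process has the following \emph{prefix property}:
everything that happens at levels at most $j$ is a function of the seed, the signs,
and the blocks $U_l$ with $E_l\subset F_j$.

For a query $q$ at a level $j\le P$, let $q^\perp$ be its projection onto
$F_j^\perp$. We call $q$ \emph{typical} if
\begin{align}
\norm{\Pi_lq}&\le\zeta\norm{q^\perp}
&&\text{for every $l$ with $E_l\perp F_j$},\label{eq:typ1}\\
\ip{q^\perp}w&\le\tfrac\tau2\norm{q^\perp}
&&\text{for $w=M_P$ and every vertex $w$ of $M_l+U_lS_l$, $j<l\le P$.}
\label{eq:typ2}
\end{align}

\begin{lemma}[The two oracles agree]\label{lem:agree}
Let $q$ be a typical query at a level $j\le P$. If $j\ge1$, assume also that link
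$j$ blocks $q$. Then the true answer to $q$ equals the clean answer.
\end{lemma}

\begin{proof}
\textit{Step 1: the decoy proposes the same candidate.} Let $z$ be the maximizer of
least norm over $Z_j$. Replace its component in $F_j^\perp$ by the projection of
that component onto $\R q^\perp$. This preserves both the value and membership in
$Z_j$, and it lowers the norm unless nothing changes. So this component is a
multiple of $q^\perp$, of norm at most $\theta$. By \eqref{eq:typ1} and
$\theta\zeta\le r$, we get $z\in Z$. As $Z\subset Z_j$, the point $z$ is also the
maximizer of least norm over $Z$. Since $B_\theta\cap F_j^\perp\subset Z_j$,
\begin{equation}\label{eq:decoy}
h_Z(q)=h_{Z_j}(q)\ge\theta\norm{q^\perp}.
\end{equation}

\step{Step 2: no later link wins.} Let $l>j$, and suppose first that $j\ge1$. Every
point of $C_l$ projects onto $F_j$ as $M_j$. We use \eqref{eq:typ1},
\eqref{eq:typ2} and $\theta c\zeta\le\tau/2$, and then \eqref{eq:block} and
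\eqref{eq:decoy}, to get
\[
h_{C_l}(q)\ \le\ \ip q{M_j}+\tau\norm{q^\perp}\ \le\
h_{C_j}(q)+\frac\theta P\,h_Z(q).
\]
Put $\gamma=\rho_l/\rho_j$, so that $0<\gamma\le1-\theta/P$. Since $\rho_l\le1$ and
$h_Z(q)\ge0$,
\[
\rho_lh_{C_l}(q)\ \le\ \gamma\,\rho_jh_{C_j}(q)+(1-\gamma)\,h_Z(q)\ \le\
\max\{\rho_jh_{C_j}(q),\,h_Z(q)\}.
\]
If $j=0$, then $q^\perp=q$, and the same estimates give
$\rho_lh_{C_l}(q)\le\tau\norm q\le h_Z(q)$. Ties go to the earliest candidate, so
in both cases the true oracle does not select link $l$.
\end{proof}

\subsection{Queries are typical and blocked with high probability}

\begin{lemma}\label{lem:typical}
With probability at least $1-Q^{-3}$, every query of the clean process at a level
at most $P$ is typical.
\end{lemma}

\begin{proof}
Fix $j$ and $i\le Q$. Let $q$ be the $i$-th query at level $j$, or $0$ if there is
none. Condition on the seed, the signs, and the blocks $U_l$ with $E_l\subset F_j$.
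By the prefix property, $q$ is then fixed, and we may assume $q^\perp\ne0$. The
other blocks form a uniformly random isometry into $F_j^\perp$, which has dimension
at least $n/2$.

By \eqref{eq:proj}, each inequality \eqref{eq:typ1} fails with probability at most
$e^{-n_0}\le Q^{-40}$. For each $w$ in \eqref{eq:typ2}, the projection of $w$ onto
$F_j^\perp$ is uniform on a sphere of radius at most $2$. By \eqref{eq:cap} and
Lemma~\ref{lem:par}(e), the corresponding inequality fails with probability at most
$e^{-n\tau^2/64}\le Q^{-40}$. By Lemma~\ref{lem:par}(d), there are at most $2Q^2$
inequalities for each of at most $Q^2$ pairs $(j,i)$. A union bound concludes.
\end{proof}

The current block $U_j$ needs more care. The identity of the best vertex of $S_j$
depends on the positions of all its vertices, so the unseen part of $U_j$ is no
longer uniform once a query has been answered. We therefore take a union bound over
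all possible sequences of best vertices. There are exponentially many in $\nu$,
but $\norm{y_\sigma}^2$ is of order $1/\nu$, which is enough to pay for them.

\begin{lemma}\label{lem:block}
With probability at least $1-Q^{-3}$, for every $1\le j\le P$, link $j$ blocks all
the queries of the clean process at level $j$.
\end{lemma}

\begin{proof}
Fix $j$. Condition on the seed, the signs, $U_0,\dots,U_{j-1}$ and the subspace
$E_j$. Then $U_j$ is a uniformly random isometry from $\R^{n_0}$ onto $E_j$.

\step{Step 1: prescribing the vertices.} Fix a sequence
$\sigma=(v_1,\dots,v_i)$ of vertices of $S_j$, with $0\le i<\nu$. The subspace
$V_\sigma$ and the point $y_\sigma$ of Lemma~\ref{lem:point} do not depend on
$U_j$. Modify the clean process as follows: for the first $i$ queries at level $j$,
form the candidate \eqref{eq:cand} of link $j$ with $v_1,\dots,v_i$ in place of the
best vertices. Let $q_\sigma$ be the next query at level $j$, or $0$ if there is
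none.

Before $q_\sigma$ is issued, the modified process uses $U_j$ only through the
projection $\Pi_j$, the points $M_j+U_jv=M_{j-1}+U_j(a_j\bar e+v)$ for $v$ in
$\sigma$, and the losses of phase $j$. So $q_\sigma$ is a function of the
restriction of $U_j$ to $V_\sigma$.

\step{Step 2: one sequence.} Condition also on this restriction. As
$y_\sigma\perp V_\sigma$, the vector $U_jy_\sigma$ is uniform on the sphere of
radius $\norm{y_\sigma}$ in the orthogonal complement of $U_jV_\sigma$ in $E_j$.
This complement has dimension at least $n_0-k-k'\ge n_0/2$. By \eqref{eq:cap},
\[
\Prob\big[\ip{q_\sigma}{U_jy_\sigma}<-\theta c\norm{\Pi_jq_\sigma}\big]
\le\exp\Big(-\frac{n_0\theta^2c^2}{4\norm{y_\sigma}^2}\Big)
\le\exp\Big(-\frac{n_0\theta^3c^2\nu}8\Big)\le Q^{-5\nu}.
\]
Outside this event, since $y_\sigma\in S_j$,
\[
h_{C_j}(q_\sigma)\ \ge\ \ip{q_\sigma}{M_j}+\ip{q_\sigma}{U_jy_\sigma}
+\theta c\norm{\Pi_jq_\sigma}\ \ge\ \ip{q_\sigma}{M_j}.
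\]

\step{Step 3: all sequences.} There are at most $(2kk')^\nu\le Q^\nu$ sequences
$\sigma$. So link $j$ blocks every $q_\sigma$ with probability at least
$1-Q^{-4}$. At most $\nu$ queries are answered at level $j$ in the unmodified clean
process. Each of them equals $q_\sigma$, where $\sigma$ lists the best vertices for
the earlier queries at that level. A union bound over $j\le P\le Q$ concludes.
\end{proof}

\subsection{Putting the pieces together}

\textit{Step 1: the good event.} Let $\mathcal E$ be the intersection of the events
of Lemmas~\ref{lem:typical} and~\ref{lem:block}. Then
$\Prob[\mathcal E^c]\le1/Q\le\theta$. By Lemma~\ref{lem:agree} and induction over
the calls, on $\mathcal E$ the true run coincides with the clean process with the
same seed.

\step{Step 2: counting overruns.} Let $X$ be the number of overrun levels. Each of
them has answered $\nu=mb$ calls from rounds $1,\dots,T$, so $bX\le Q'/m$ on
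$\mathcal E$. If the learner is limited to $m$ calls per round, a phase contains at
most $\nu$ calls. By induction on $j$, level $j$ then lasts exactly as long as
phase $j$, and $X=0$. In both cases $bX\le\omega T$ on $\mathcal E$.

\step{Step 3: the regret.} Write $j(t)$ for the phase of round $t\le Pb$. Since
$x^*\perp U_{j(t)}\xi_t$,
\[
\Reg_T\ \ge\ \sum_{t\le Pb}\ip{G_{j(t)}}{x^*-x_t}-Y,\qquad
Y=\theta\sum_{t\le Pb}s_t\ip{U_{j(t)}\xi_t}{x_t}.
\]
By Lemma~\ref{lem:rewards}, every term of the first sum is at least $-\theta c$.
Suppose that $\mathcal E$ holds and that level $j$ is not overrun. Then all the
answers given up to the end of phase $j$ lie in
$Z\cup\rho_1C_1\cup\dots\cup\rho_jC_j$, and so does $B_r$. A hull learner therefore
has $\ip{G_j}{x_t}\le2\theta c$ throughout phase $j$, and the terms of this phase
are at least $(1-3\theta)c$. Using $Pb\ge(1-\theta)T$, we get, almost surely,
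\begin{equation}\label{eq:final}
\Reg_T\ \ge\ cT\big(1-4\theta-\omega-\mathbf 1_{\mathcal E^c}\big)-Y .
\end{equation}

\step{Step 4: the noise.} The true oracle does not depend on the signs. So $x_t$ is
a function of the seed, the isometry and $s_1,\dots,s_{t-1}$, and $Y$ is a sum of
martingale differences bounded by $2\theta$. Thus $\E[Y]=0$, and Azuma's inequality
with Lemma~\ref{lem:par}(a) gives
\[
\Prob[Y\ge3\theta cT]\le e^{-9c^2T/8}\le e^{-\sqrt{T/m}}.
\]
By \eqref{eq:final}, the bound $\Reg_T\ge cT(1-7\theta-\omega)$ therefore holds in
expectation, and also with probability at least $1-1/Q-e^{-\sqrt{T/m}}$.

\step{Step 5: rescaling.} Divide $K$, $r$ and the oracle's answers by $1+7\theta$,
and divide the losses by $1+\theta$. By Lemma~\ref{lem:sizes}, the result is an
instance with $L=D=1$. By Lemma~\ref{lem:par}(a),
\[
(1-9\theta)\,T^{3/4}m^{-1/4}\ \le\ \frac{cT}{(1+7\theta)(1+\theta)}\ \le\
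T^{3/4}m^{-1/4}.
\]
The bound of Step~4 thus becomes
$\Reg_T\ge(1-16\theta-\omega)T^{3/4}m^{-1/4}$, and $16\theta=\eps$.\qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

Let $R=\min\{T^{3/4}m^{-1/4},\sqrt{n/(m\log T)}\}$. We choose a large absolute
constant $C_1\ge1$, and then an absolute constant $C_2\ge1$ that is large in terms
of $C_1$.

\step{Step 1: the case $R\le C_2\sqrt T$.} We use the classical instance
$K=B_{1/2}$ and $g_t=s_te$, with a fixed unit vector $e$ and independent uniform
signs. By Khintchine's inequality, every learner has expected regret
$\frac12\E|\sum_ts_t|\ge\sqrt{T/8}$, which proves the claim. From now on
$R>C_2\sqrt T$. In particular $m<T$, and it suffices to prove a bound of order $R$.

\step{Step 2: the short games.} Put
\[
T_*=\min\Big\{T,\ \frac1m\Big(\frac n{C_1T\log T}\Big)^2\Big\},\qquad
T'=\lfloor T_*\rfloor,\qquad J=\lfloor T/T'\rfloor .
\]
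By the definition of $T_*$,
\begin{equation}\label{eq:Tstar}
\sqrt T\,(T_*/m)^{1/4}\ \ge\ R/\sqrt{C_1}.
\end{equation}
Hence $T_*/m\ge C_2^4/C_1^2$, which is as large as we wish. In particular
$T'\ge T_*/2$, and $J\ge T/(2T')$. Moreover,
\[
n/J\ \ge\ nT'/T\ \ge\ C_1m^{1/2}T'^{3/2}\log T .
\]
Split $\R^n$ into $J$ orthogonal factors, each of dimension at least
$\lfloor n/J\rfloor$. In each factor, Proposition~\ref{prop:main} applies with
horizon $T'$, with $5m$ in place of $m$, with $Q=5mT\le5T^2$, and with $\eps=1/10$.
Draw independent instances from it, with bodies $K_1,\dots,K_J$ and common radius
$r'$.

Let $K=J^{-1/2}(K_1\times\dots\times K_J)$, with the oracle acting factor by factor.
This body has diameter at most $1$ and contains $B_r$ for $r=r'/\sqrt J$. During
the $i$-th segment of $T'$ rounds, the losses are those of the $i$-th instance,
placed in the $i$-th factor. Any remaining losses are zero.

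\step{Step 3: the regret.} Fix $i$, and view the other instances as part of the
seed. The learner then induces a learner for the $i$-th instance, whose queries are
the $i$-th components of the queries and whose plays are $\sqrt J$ times the $i$-th
components of the plays. The calls made before segment $i$ form its preliminary
round. By Lemma~\ref{lem:hull} applied to $K$, it is a hull learner.

Let $\Reg^{(i)}$ be its regret, and let $Q_i$ be the number of calls in segment
$i$. Since $K$ is a product, $\Reg_T=J^{-1/2}\sum_i\Reg^{(i)}$. Also
$\sum_iQ_i/(5mT')\le T/(5T')\le2J/5$. Proposition~\ref{prop:main} now gives
\[
\E[\Reg_T]\ \ge\ J^{-1/2}\Big(\frac{9J}{10}-\frac{2J}5\Big)
\frac{T'^{3/4}}{(5m)^{1/4}}\ \ge\
\frac{\sqrt T}{2\sqrt2}\Big(\frac{T_*}{10\,m}\Big)^{1/4}.
\]
By \eqref{eq:Tstar}, this is at least an absolute constant times $R$.\qed

\end{document}
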